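# Lossless Runtime Consultants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime consultant recommends, at each step of a run, actions that lead to satisfying a specification. Fisman and Sudit call a consultant *strong* if it withholds no viable action, and show that strong consultants need not exist for liveness properties and for most limit operators. In this paper we show that this impossibility has no long-run cost. The *profile* of a run consists of the edges it takes infinitely often and the accumulation points of its edge frequencies. We call a consultant *lossless* if every winning strategy, with any amount of memory, can be replaced by one that always follows the recommendations and produces no new profile. On finite graphs, with or without an adversarial environment, we prove that a sound and lossless consultant exists for every specification given by a closed set of profiles. For ω-regular properties and for Sup, Inf, LimSup, LimInf and (lower) LimAvg we construct one explicitly, using a constant number of word operations per step. For Büchi properties its deadlines need only exceed linear ones by an arbitrarily slowly growing factor, and linear deadlines do not suffice in general.

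## 1 Introduction

In runtime verification a monitor observes an execution and reports violations. A *runtime consultant* (RC), introduced by Fisman and Sudit [12], acts earlier. It tells a controller which actions to consider next, and adapts when the advice is ignored. The controller, for instance a pilot or a physician, usually has aims of its own that the RC does not know. An RC should therefore exclude as little as possible.

The ideal proposed in [12] is a *strong* RC, which recommends every action after which the goal is still achievable. A controller that follows such advice may postpone progress forever. For this reason strong RCs need not exist for Sup, LimSup, LimInf, LimAvg or ω-regular properties. The substitutes constructed in [12] direct the run along shortest paths to a good edge or cycle. They meet the specification, but may rule out almost everything else the controller wanted to achieve.

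In this work we ask whether any such sacrifice is necessary. We describe the long-run behavior of a run by its *profile*: the set of edges taken infinitely often, together with the set of accumulation points of the edge frequencies. An RC is *sound* if following it from some point on guarantees the specification. It is *lossless* if for every winning strategy there is a strategy that follows all recommendations and produces only profiles that the first strategy could produce. The RC is fixed before the strategy is chosen. One lossless RC is thus optimal for all preferences over profiles at once, whether or not they are convex, continuous or computable.

We work on finite graphs in which some vertices may belong to an adversarial environment. The setting of [12] is the case with no such vertices. We prove the following.

- Every specification given by a closed set of profiles has a sound and lossless RC (Theorem 4.6). This covers all positive Boolean combinations of Muller conditions and non-strict bounds on lower and upper limit averages.
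- For lower limit-average and parity specifications there are explicit sound and lossless RCs with constant running time (Theorems 5.2 and 6.1). They cover all five operators of [12] and all ω-regular properties (Corollary 6.3).
- Some prefix-independent specifications have no sound and lossless RC (Proposition 4.7). For a Büchi property on two vertices, neither finite memory nor linear deadlines suffice (Proposition 6.2), whereas any superlinear deadlines do, up to a constant factor.

The main obstacle is the environment. Without it, one can insert rare detours into a run without changing its frequencies. With it, the controller may be unable to return from a detour, so a given strategy cannot be interrupted and then resumed. Instead we let the controller imagine a run of the given strategy, jump between imagined histories that look alike, and reproduce each imagined stretch at the time scale of the real run. This proves that the replacement strategy exists. It does not provide an algorithm for finding it.

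**Related Work.** Monitors that accept exactly the correct executions are confined to safety [13], which is also the setting of classical shield synthesis [4]. For parity games, Bernet, Janin and Walukiewicz [3] construct a winning multi-strategy that allows the runs of all *positional* winning strategies. Our parity RC adapts their idea of counting odd ranks. It allows those runs too, and also captures *all* winning strategies up to profiles.

Mean-payoff parity games [6] optimize one average, given in advance, under a parity condition. Bouyer et al. [5] use them to minimize a given penalty for blocked edges. Strategy templates [2] represent infinite families of winning strategies. They underlie the ω-regular shields of Anand et al. [1], the closest work in aim. For probabilistic policies and a strongly connected winning region, a parameter of these shields can be tuned to bring the expected reward within a prescribed $\varepsilon$ of the optimum. Our guarantee is for the worst case, is exact, needs no connectivity, and holds for all preferences over profiles at once.

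The proofs borrow three ideas. Changing the time scale of a strategy follows Vieille's treatment of weak approachability [16]. We use it only as a tool, and prove the version we need by doubling variables [8], with a mean-payoff game in the role of the corrector of [11]. Jumping to a history of least ordinal height comes from proofs of positional determinacy [10]. Handling infinitely many requirements with a stack is a finite-injury argument [14].

One technical proof is deferred to the appendix.

## 2 Preliminaries

An *arena* is a finite directed graph $G=(V,E)$, possibly with parallel edges, in which every vertex has an outgoing edge and belongs either to the *controller* or to the *environment*. We write $n=|V|$. A deterministic automaton is an arena in which the controller owns every vertex and each transition is an edge.

A *history* is a finite path and a *run* is an infinite path. We write $u\preceq u'$, and say that $u'$ *extends* $u$, if $u$ is a prefix of $u'$. We write $u\prec u'$ if the prefix is proper. A *strategy* $\sigma$ from $v$ chooses an edge after every history from $v$ that ends in a controller vertex. The histories and runs consistent with it are the *$\sigma$-histories* and the *outcomes* of $\sigma$. It is *positional* if its choice depends only on the current vertex.

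A *specification* is a set $W$ of runs that is prefix-independent: adding or removing a finite prefix does not affect membership. A strategy is *winning* if all its outcomes are in $W$. The set of vertices from which a winning strategy exists is denoted $\mathit{Win}$. Neither the environment nor a winning strategy ever leaves $\mathit{Win}$.

A *parity specification* assigns ranks in $\mathbb N$ to the edges and requires the least rank seen infinitely often to be even. The *rank* of a nonempty finite path is the least rank on it. A *LimAvg specification* assigns rational weights to the edges and requires the lower limit of the average weight to be at least a rational $\nu$. We use two classical facts [9,10].

- For both kinds of specification, one positional strategy wins from all of $\mathit{Win}$.
- For real edge weights, each vertex has a *mean-payoff value* $H$. From that vertex the controller has a positional strategy under which all reachable cycles have mean at least $H$, and the environment has one under which they have mean at most $H$.

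We write $\|\cdot\|$ for the $\ell_1$ norm on $\mathbb R^E$, $d_H$ for the associated Hausdorff distance, and $\mathbf 1_e$ for the unit vector of $e$. Let $X$ be the set of nonnegative vectors of norm one. For a nonempty history $u$, the vector $\mathrm{fr}(u)\in X$ lists the relative frequencies of the edges in $u$.

Logarithms are to base 2. Constants hidden in $O(\cdot)$ depend only on the arena. Running times are counted on a random-access machine whose words can hold a weight, an edge name and the current step number.

## 3 Definition of a lossless consultant

A controller that leaves $\mathit{Win}$ can no longer guarantee $W$, so we consider only histories and runs inside $\mathit{Win}$. For value functions, leaving it merely lowers the target (see Corollary 6.3).

**Definition 3.1 (Sound and strong RCs).** An *RC* for $W$ maps every history that ends in a controller vertex to a nonempty set of outgoing edges into $\mathit{Win}$. A *deviation* is a controller move outside this set. The RC is *sound* if every run with finitely many deviations is in $W$. It is *strong* if it is sound and always recommends all edges into $\mathit{Win}$.

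This extends the $\leadsto$-RC of [12] to arenas, and makes explicit the soundness requirement used in the impossibility proofs there.

**Definition 3.2 (Profile).** The *profile* of a run $\pi$ is the pair $(\mathrm{inf}(\pi),\mathrm{acc}(\pi))$. Here $\mathrm{inf}(\pi)$ is the set of edges occurring infinitely often in $\pi$, and $\mathrm{acc}(\pi)\subseteq X$ is the set of accumulation points of the frequency vectors of its prefixes.

The set $\mathrm{acc}(\pi)$ is nonempty and compact. A finite prefix has no effect on the profile.

**Definition 3.3 (A lossless RC).** A history is *fresh* if it is empty or ends with a deviation. An RC is *lossless* if, for every fresh history $u$ and every winning strategy $\sigma$ from its last vertex, there is a strategy $\sigma'$ from that vertex such that

1. when played after $u$, $\sigma'$ never deviates, and
2. every outcome of $\sigma'$ has the same profile as some outcome of $\sigma$.

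A strong RC is lossless, with $\sigma'=\sigma$.

**Remark 3.4 (All preferences at once).** Let $g$ be any real function of the profile. By the second condition, the worst-case value of $g$ under $\sigma'$ is at least that under $\sigma$. Hence a sound and lossless RC preserves the best value of $g$ that can be guaranteed subject to $W$, and preserves its attainment. Examples of $g$ are LimSup, LimInf and both limit averages of any weight function, all Muller conditions, and arbitrary combinations of these.

**Example 3.5.** Take one controller vertex with loops $a$ and $c$, and require infinitely many $a$'s. Suppose the controller wants the frequency of $c$ to be $1$, which the specification allows. An RC that follows shortest paths recommends only $a$. An RC that asks for an $a$ every $m$ steps caps the frequency of $c$ at $1-1/m$. Both are sound, and neither is lossless.

## 4 Properties of lossless consultants

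We first develop a way to transform a strategy without creating new profiles. We then use it to prove the general existence theorem.

### 4.1 Changing the time scale of a strategy

**Lemma 4.1 (Rescaling).** For every arena there are $N_0\in\mathbb N$ and $c_0\in(0,1]$ with the following property. Let $N,N'$ be positive multiples of $N_0$ and let $\sigma$ be a strategy from $v$. Then there is a strategy $\sigma'$ from $v$ such that for every $\sigma'$-history $u'$ of length $N'$ there is a $\sigma$-history $u$ of length $N$ with the same last vertex, the same set of edges, and
$$\|\mathrm{fr}(u)-\mathrm{fr}(u')\|=O(\min(N,N')^{-c_0}).$$

*Proof sketch.* We compare the $N$-step and $N'$-step games in which the controller pays its distance from the results of $\sigma$. If their values were far apart, we would find a subgraph that optimal play in both games avoids leaving for a while. One game would then force a certain mean-payoff value of this subgraph to be positive, and the other would force it to be negative. The full proof is in Appendix A.1. ∎

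Fix a strategy $\sigma$ from $v$ and put $c=c_0/2$. A *node of depth $k$* is a $\sigma$-history of length $N_02^k$. Its *children* are its extensions of depth $k+1$. For nodes $a\prec u$, the *segment* $(a,u]$ is the part of $u$ after $a$. Its *trace* is the set $\{\mathrm{fr}(w): a\prec w\preceq u\}$, where $w$ ranges over histories.

A *walk* is a sequence of nodes $u_0,u'_1,u_1,u'_2,u_2,\dots$ in which $u_0$ has depth $0$, $u'_{k+1}$ is a child of $u_k$, and $u_{k+1}$ ends in the same vertex as $u'_{k+1}$. The passage from $u_k$ to $u_{k+1}$ is *round $k$*. We write $F_k$ and $Y_k$ for the edge set and the trace of $(u_k,u'_{k+1}]$. A *jump policy* chooses $u_{k+1}$ as a function of the preceding nodes.

*Round $k$* of a run consists of its steps $N_02^k+1,\dots,N_02^{k+1}$. We write $\widehat Y_k$ for the set of frequency vectors of the prefixes that end in this round.

**Lemma 4.2 (Realizing a policy).** For every jump policy there is a strategy $\tau$ from $v$ such that each outcome of $\tau$ is associated with a walk of the policy as follows. The outcome starts with $u_0$, its round $k$ has edge set $F_k$, and for some numbers $\varepsilon_k\in[0,2]$,
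$$d_H(\widehat Y_k,Y_k)\le \varepsilon_k+s_k,\qquad \varepsilon_{k+1}\le \tfrac12\varepsilon_k+s_k+\|\mathrm{fr}(u'_{k+1})-\mathrm{fr}(u_{k+1})\|, \tag{1}$$
where $s_k=O(2^{-c\min(k,\,\mathrm{depth}(u_k))})$.

*Proof.* The strategy $\tau$ follows $\sigma$ for $N_0$ steps, which produces $u_0$. Suppose that before round $k$ the real history and $u_k$ end in the same vertex. Let $\hat x$ and $x$ be their frequency vectors, and put $\varepsilon_k=\|\hat x-x\|$ and $m=\min(k,\mathrm{depth}(u_k))$.

Cut the real round into $2^{\lfloor m/2\rfloor}$ equal pieces, and do the same with the time between $u_k$ and its children. All piece lengths are multiples of $N_0$ and are at least $2^{m/2}$. We maintain an imagined $\sigma$-history, initially $u_k$. In each real piece, $\tau$ plays the strategy that Lemma 4.1 gives for the continuation of $\sigma$ after the imagined history. It then appends a matching piece to the imagined history. The two histories again end in the same vertex, so this can be repeated. At the end of the round the imagined history is a child $u'_{k+1}$, and the two edge sets agree. The policy then supplies $u_{k+1}$.

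After a fraction $\theta$ of the pieces, the two frequency vectors are $(\hat x+\theta\hat y)/(1+\theta)$ and $(x+\theta y)/(1+\theta)$, where $\|\hat y-y\|=O(2^{-cm})$. Within one piece a frequency vector moves by at most $2\cdot2^{-\lfloor m/2\rfloor}$. This gives the first inequality, and $\theta=1$ gives the second. ∎

We call $\tau$ the *realization* of the policy. It uses only edges that occur in $\sigma$-histories.

### 4.2 Jumps that preserve the profile

A *cell of level $l\ge0$* is a nonempty intersection of $X$ with a box $\prod_{e}[i_e2^{1-l},(i_e+1)2^{1-l})$, where the $i_e$ are integers. The cells of level $l$ partition $X$ and refine those of lower levels. There are at most $2^{l|E|}$ of them, each of diameter at most $\Delta_l=2|E|2^{-l}$.

Put $\kappa(j)=\lfloor\log(j+1)/|E|\rfloor$. Then $\kappa(j)\to\infty$, and there are at most $j+1$ cells of level $\kappa(j)$. The *$j$-summary* of a segment $(a,u]$ consists of

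- its last vertex and its edge set,
- the cell of level $j$ that contains $\mathrm{fr}(u)$, and
- the set of cells of level $\kappa(j)$ that meet its trace.

There are at most $S(j)=n2^{(j+1)(|E|+1)}$ different $j$-summaries.

From now on, each round either has *no jump*, so that $u_{k+1}=u'_{k+1}$, or has a *jump with anchor $a$ and level $j$*. The latter means that $a\preceq u_k$, that $a\prec u_{k+1}$, and that $(a,u'_{k+1}]$ and $(a,u_{k+1}]$ have the same $j$-summary. The last term of (1) is then at most $\Delta_j$. An index $i$ is a *cut* if all jumps in rounds $i,i+1,\dots$ have anchors that extend $u_i$.

**Lemma 4.3 (Preservation).**

1. Let $i<k$, and suppose all jumps in rounds $i,\dots,k-1$ have level at least $j$ and anchors extending $u_i$. Then $u_i\prec u_k$. The segment $(u_i,u_k]$ has edge set $F_i\cup\dots\cup F_{k-1}$, and its trace meets the same cells of level $\kappa(j)$ as $Y_i\cup\dots\cup Y_{k-1}$.
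2. Suppose a walk has infinitely many cuts, and only finitely many jumps of each level. Then an associated outcome $\pi$ of the realization has the profile of an outcome of $\sigma$.

*Proof.* 1. Use induction on $k$. Passing to a child appends the edges $F_{k-1}$ and the trace $Y_{k-1}$. A jump replaces a final part of the segment by one with the same edges, whose trace meets the same cells of some level at least $\kappa(j)$. It therefore meets the same cells of level $\kappa(j)$.

2. By the first part, the nodes at the cuts form a strictly increasing chain. Its limit $\pi^*$ is an outcome of $\sigma$. Also $\mathrm{depth}(u_k)\to\infty$, so $s_k\to0$. The last term of (1) tends to $0$ as well. Hence $\varepsilon_k\to0$ and $d_H(\widehat Y_k,Y_k)\to0$.

Let $i<k$ be consecutive cuts. The segment $(u_i,u_k]$ of $\pi^*$ has the same edges as rounds $i,\dots,k-1$ of $\pi$. The Hausdorff distance between its trace and $Y_i\cup\dots\cup Y_{k-1}$ tends to $0$ as $i\to\infty$, and thus so does its distance from $\widehat Y_i\cup\dots\cup\widehat Y_{k-1}$. Therefore $\pi$ and $\pi^*$ have the same profile. ∎

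We next choose jumps that make progress. A relation $\sqsubset$ on nodes is *well-founded* if there is no infinite sequence $z_1,z_2,\dots$ with $z_{i+1}\sqsubset z_i$. Every node then has an ordinal *height*, such that $u'\sqsubset u$ implies that $u'$ has smaller height than $u$.

Given $a$, $j$ and $\sqsubset$, group the nodes $u\succ a$ by the $j$-summary of $(a,u]$, and fix in each group a representative of least height. The *$(a,j,\sqsubset)$-jump* moves a node to the representative of its group.

**Lemma 4.4 (Counting).** Suppose $(a,j,\sqsubset)$-jumps move $w_1,\dots,w_r$ to $z_1,\dots,z_r$, and $w_{i+1}\sqsubset z_i$ for all $i<r$. Then $r\le S(j)$.

*Proof.* The height of $z_{i+1}$ is at most that of $w_{i+1}$, which is smaller than that of $z_i$. So the $z_i$ are distinct representatives. ∎

This bound does not depend on $\sigma$, which is what allows one RC to serve all strategies.

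Given well-founded relations $\sqsubset_1,\sqsubset_2,\dots$, we define the *stack policy*. Before round $k$ it holds a stack $a_1\prec\dots\prec a_{h_k}=u_k$, with $h_0=1$. Position $j<h_k$ *fires* in round $k$ if $u'_{k+1}\sqsubset_j a_{j+1}$.

- If some position fires, take the least such $j$, perform the $(a_j,j,\sqsubset_j)$-jump, and discard all entries after $a_j$.
- Otherwise there is no jump.

In both cases $u_{k+1}$ is then pushed. Thus $h_{k+1}\le h_k+1$, a jump has level $h_{k+1}-1$, and no position below $h_{k+1}-1$ fires. For $m\ge1$, call round $k$ *$m$-calm* if $k\ge m$ and $h_{k-m+1},\dots,h_{k+1}$ all exceed $m$.

**Lemma 4.5 (The stack policy).** For every outcome of the realization of a stack policy:

1. at most $2^{O(m^2)}$ indices have $h_k\le m$, and all but $2^{O(m^2)}$ rounds are $m$-calm;
2. $d_H(\widehat Y_k,Y_k)=O(2^{-cm})$ in every $m$-calm round;
3. the outcome has the profile of an outcome of $\sigma$.

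The constants depend on neither $\sigma$ nor the relations.

*Proof.* 1. Let $H_m$ be the number of indices with $h_k=m$, which is the number of times position $m$ is filled. Then $H_1=1$. Consider the lifetime of one entry $a_m$. The target of each jump of level $m$ becomes $a_{m+1}$, and stays there until the next such jump or the end of the lifetime. By Lemma 4.4 there are at most $S(m)$ such jumps. Position $m+1$ is filled at most once more, by a round with no jump. Hence $H_{m+1}\le(1+S(m))H_m$, which gives the first bound. Apart from the first $m$ rounds, each index with $h_k\le m$ prevents at most $m+1$ rounds from being $m$-calm.

2. Let $i\in[k-m..k]$. Both $i$ and $\mathrm{depth}(u_i)$ are at least $h_i-1\ge m-1$, and a jump in round $i$ has level at least $m$. So $s_i$ and the jump term in (1) are $O(2^{-cm})$. Iterate (1), starting from $\varepsilon_{k-m}\le2$.

3. Let $i$ be the last index with $h_i\le m$. Then $h_i=m$, the entry $a_m=u_i$ is never discarded, and all jumps from round $i$ on have level at least $m$. So $i$ is a cut. As $m$ is arbitrary, Lemma 4.3 applies. ∎

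### 4.3 A lossless RC for every profile-closed specification

A specification is *profile-closed* if it consists of the runs whose profile lies in a set $\mathcal W$ such that, for every $F\subseteq E$, the family $\{Y:(F,Y)\in\mathcal W\}$ of nonempty compact sets is closed under $d_H$.

Muller conditions are profile-closed. So are non-strict bounds on lower and upper limit averages, since these averages are the minimum and the maximum of a linear function on $\mathrm{acc}(\pi)$. The class is closed under finite unions and arbitrary intersections.

**Theorem 4.6 (Existence).** On every arena, every profile-closed specification has a sound and lossless RC.

*Proof.* A *type of level $l$* is a pair $(F,\mathcal C)$ of a nonempty set of edges and a nonempty set of cells of level $l$. A segment *has* this type if its edge set is $F$ and the cells of level $l$ that meet its trace are exactly those in $\mathcal C$. The type is *good* if $d_H(Y,\bigcup\mathcal C)\le\Delta_l$ for some $(F,Y)\in\mathcal W$, and *bad* otherwise. Fix a list $t_1,t_2,\dots$ in which every type occurs infinitely often and $t_j$ has level at most $\kappa(j)$.

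For a winning $\sigma$, let $u'\sqsubset_j u$ mean that $t_j$ is bad, $u\prec u'$, and $(u,u']$ has type $t_j$. This relation is well-founded. Indeed, let $t_j=(F,\mathcal C)$ have level $l$. An infinite chain would give an outcome $\pi$ of $\sigma$ with $\mathrm{inf}(\pi)=F$ and $d_H(\mathrm{acc}(\pi),\bigcup\mathcal C)\le\Delta_l$, making $t_j$ good. Let $\tau_\sigma$ be the realization of the resulting stack policy.

*The RC.* Let the last fresh history end in $v$, and let $w$ be the path taken since. Recommend an edge $e$ if $we$ is a $\tau_\sigma$-history for some winning $\sigma$ from $v$. By induction $w$ is itself such a history, so the recommendation is nonempty and leads into $\mathit{Win}$. No $\tau_\sigma$ deviates, so the RC is lossless by Lemma 4.5(3).

*Soundness.* We must show that $\pi\in W$ whenever every prefix of $\pi$ is a $\tau_\sigma$-history, where $\sigma$ may depend on the prefix. For each $r$, choose an outcome of some $\tau_\sigma$ that agrees with $\pi$ through round $r$, together with its walk. Record $h_k$, $F_k$, and the set $\mathcal C_{k,l}$ of cells of level $l$ that meet $Y_k$. Each of these countably many data ranges over a finite set. Pass to a subsequence along which each is eventually constant. The limit data have three properties.

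(a) $h_k\to\infty$. Indeed, the uniform bound of Lemma 4.5(1) passes to the limit.

(b) Round $k$ of $\pi$ has edge set $F_k$, and $\limsup_k d_H(\widehat Y_k,\bigcup\mathcal C_{k,l})\le\Delta_l$ for each $l$. This follows from (a) and Lemma 4.5(2).

(c) Let $t_j$ be bad and of level $l$, and let $i\le k$. If $h_i=j+1$ and $h_{i+1},\dots,h_{k+1}>j+1$, then
$$(F_i\cup\dots\cup F_k,\ \mathcal C_{i,l}\cup\dots\cup\mathcal C_{k,l})\ne t_j.$$
Indeed, in an actual walk we have $a_{j+1}=u_i$ in round $k$. By Lemma 4.3(1), the left side is the type of level $l$ of $(u_i,u'_{k+1}]$. Equality would make position $j$ fire and give $h_{k+1}\le j+1$. The statement involves finitely many data, so it passes to the limit.

Fix $l$. Let $(F,\mathcal C)$ consist of the edges and cells that belong to infinitely many $F_k$ and $\mathcal C_{k,l}$ respectively. Choose $k_0$ so that no others appear from round $k_0$ on.

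Suppose $(F,\mathcal C)$ is bad, and choose $j\ge k_0$ with $t_j=(F,\mathcal C)$. By (a) there is a last index $i$ with $h_i\le j+1$. Heights grow by at most one per round, so $h_i=j+1$ and $i\ge j\ge k_0$. For large $k$, the left side in (c) equals $(F,\mathcal C)$, a contradiction.

So $(F,\mathcal C)$ is good. By (b), $\mathrm{inf}(\pi)=F$ and $d_H(\mathrm{acc}(\pi),\bigcup\mathcal C)\le\Delta_l$. Thus $\mathrm{acc}(\pi)$ is within $2\Delta_l$ of some $Y$ with $(\mathrm{inf}(\pi),Y)\in\mathcal W$. Since $l$ is arbitrary and $W$ is profile-closed, $\pi\in W$. ∎

No algorithm can accompany the theorem in this generality. Already for Boolean combinations of limit-average bounds, membership in $\mathit{Win}$ is undecidable [15].

### 4.4 A lossless RC is not always possible

Prefix-independence alone is not enough, even without an environment.

**Proposition 4.7.** There is a specification on an arena with a single controller vertex for which no RC is both sound and lossless.

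*Proof.* Take two loops $a$ and $c$, and let $\#_a(t)$ count the $a$'s in the first $t$ steps. Let $W$ require that $|\#_a(t)-\alpha t|$ be bounded for some irrational $\alpha$. Suppose an RC is sound and lossless. Its runs without deviations form a compact set $K\subseteq W$.

Let $A_m$ be the set of $\alpha\in[0,1]$ such that some run of $K$ satisfies $|\#_a(t)-\alpha t|\le m$ for all $t$. It is a projection of a compact set, hence closed. It contains no rational, hence is nowhere dense.

Every irrational $\alpha\in[0,1]$ is the limit frequency of a run in $W$, namely the run with $\#_a(t)=\lfloor\alpha t\rfloor$. By losslessness it is also the limit frequency of a run in $K$, so it lies in some $A_m$. The sets $A_m$ and the rationals thus cover $[0,1]$, contradicting the Baire category theorem. ∎

## 5 Lossless consultants for the limit average

We turn to explicit RCs. The constructions in this section and the next share the following scheme, in which $W$ is a LimAvg or a parity specification.

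**Alarms.** Count steps from the last fresh history. *Epoch $i\ge0$* consists of steps $2^i,\dots,2^{i+1}-1$. An *alarm rule* inspects the completed epochs and may raise an alarm. Until then, the RC recommends all edges into $\mathit{Win}$, exactly as a strong RC would. After an alarm it recommends only the edge of a fixed positional strategy that wins from all of $\mathit{Win}$. A deviation cancels the alarm and restarts the count.

**Lemma 5.1.** Suppose an alarm rule satisfies the following.

- **(A1)** Every run that raises no alarm is in $W$.
- **(A2)** For every winning $\sigma$ there is a strategy $\sigma'$ from the same vertex whose outcomes stay in $\mathit{Win}$, raise no alarm, and have profiles of outcomes of $\sigma$.

Then the RC is sound and lossless, even if alarms take effect one epoch late.

*Proof.* Consider a run after its last deviation. Either it raises no alarm and (A1) applies, or it eventually follows a winning strategy. This gives soundness. The strategy in (A2) never deviates, which gives losslessness. ∎

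**The warm-up.** For (A2), let $G_\sigma$ be the graph formed by the edges of the $\sigma$-histories. It is an arena inside $\mathit{Win}$ that keeps all outgoing edges of its environment vertices. For each of its vertices $v'$, fix a $\sigma$-history ending in $v'$, and let $\sigma_{v'}$ be the continuation of $\sigma$ after it. This strategy wins within $G_\sigma$ and has no profiles beyond those of $\sigma$. In particular, some positional strategy $\sigma_0$ of $G_\sigma$ wins from all its vertices.

The strategy $\sigma'$ plays $\sigma_0$ during epochs $0,\dots,i_0-1$, a *warm-up* of $t_0=2^{i_0}-1$ steps. From the vertex $v'$ reached, it plays the realization of a jump policy for $\sigma_{v'}$. Its outcomes stay in $G_\sigma$. Round $k$ now occupies steps $t_0+N_02^k+1,\dots,t_0+N_02^{k+1}$, so it meets at most two epochs.

Both rules use a *budget* $b$, which is any nondecreasing unbounded function from $\mathbb N$ to the positive integers. For the running time we assume that $b(i)$ can be computed in a constant times $2^i$ operations, as is the case for $b(i)=i+1$.

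**The rule for LimAvg.** The *deficit* of an edge is $\nu$ minus its weight, scaled so that all deficits lie in $[-1,1]$. Let $\mathrm{df}$ be its linear extension to $X$, and let $D(t)$ be the total deficit of the first $t$ steps. The specification says that $\limsup_t D(t)/t\le0$.

Let $D_i$ be the maximum of $1$ and the values of $D$ in epoch $i$. Put
$$g_i=\lfloor\log(2^{i+1}/D_i)\rfloor\in[0..i+1].$$
Let $i^*$ be the first epoch, if any, with $D_{i^*}>n$. The alarm is raised once the sum of $2^{-g_i^3}$ over the completed epochs $i\ge i^*$ exceeds $b(i^*)$.

**Theorem 5.2 (RC for LimAvg).** For every arena, LimAvg specification and budget, this RC is sound and lossless. Its construction requires solving one mean-payoff game, and its running time is constant.

*Proof.* *(A1).* If $i^*$ does not exist, then $D(t)\le n$ for all $t$. Otherwise, if there is no alarm, the series converges and so $g_i\to\infty$. In epoch $i$ we have $D(t)/t\le D_i/2^i\le2^{1-g_i}$, so the run is in $W$.

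*(A2).* Let $u'\sqsubset_j u$ mean that $u\prec u'$ and the trace of $(u,u']$ contains a point with $\mathrm{df}>2^{-j}$. This is well-founded because $\sigma_{v'}$ is winning. After the warm-up, use the stack policy for these relations. Lemma 4.5(3) gives the claim about profiles, so it remains to exclude alarms.

Let $\zeta_k$ be the maximum of $0$ and the values of $\mathrm{df}$ on $\widehat Y_k$, with frequencies counted from the end of the warm-up. In an $m$-calm round with $m\ge2$, position $m-1$ does not fire, so $\mathrm{df}\le2^{1-m}$ on $Y_k$. By Lemma 4.5(2), $\zeta_k=O(2^{-cm})$. By Lemma 4.5(1), for every $j\ge1$,
$$|\{k:\zeta_k>2^{-j}\}|\le2^{O(j^2)}. \tag{2}$$

Cycles consistent with $\sigma_0$ have nonpositive deficit. Hence $D(t)\le n$ during the warm-up, and $i^*\ge i_0$ if $i^*$ exists. In the next $N_0$ steps $D(t)\le n+N_0$, and in round $k$ we have $D(t)\le n+\zeta_kt$.

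If $g_i=j$, then $D_i>2^{i-j}$. So either $n+N_0>2^{i-j-1}$, or epoch $i$ meets a round with $\zeta_k>2^{-j-2}$. The first case occurs for at most $j+O(1)$ epochs. By (2), the second occurs for at most $2^{O((j+1)^2)}$ epochs. Therefore
$$\sum_i2^{-g_i^3}\le\sum_{j\ge0}2^{O((j+1)^2)-j^3}\le B$$
for a finite $B$ that depends on neither the outcome nor $i_0$. Choose $i_0$ with $b(i_0)\ge B$. Then no alarm is raised.

*Running time.* In each step the RC updates the vertex, the step counter, $D(t)$ and its maximum in the epoch. It returns a pointer to one of two precomputed sets. After epoch $i$, the sum is a dyadic number with polynomially many bits in $i$. Its update is spread over the $2^{i+1}$ steps of the next epoch, as Lemma 5.1 permits. ∎

## 6 Lossless consultants for ω-regular properties

Parity specifications are profile-closed, so Theorem 4.6 applies to them. A different jump policy yields an explicit RC with essentially optimal deadlines.

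### 6.1 RCs for parity specifications

For an odd rank $p$, a *$p$-streak* is a maximal interval of consecutive epochs that all have rank at least $p$. Suppose epoch $i$ is the $(n+1)$-st epoch of rank exactly $p$ in its $p$-streak. The alarm is raised once this streak contains more than $n+b(i)$ epochs of rank $p$.

**Theorem 6.1 (RC for parity).** For every arena, parity specification and budget, this RC is sound and lossless. Its construction requires solving one parity game, and its running time is constant.

*Proof.* *(A1).* If the least rank seen infinitely often is an odd $p$, some $p$-streak contains infinitely many epochs of rank $p$. This raises the alarm.

*The jump policy.* For odd $p$, let $u'\sqsubset_p u$ mean that $u\prec u'$ and $(u,u']$ has rank $p$. This is well-founded because $\sigma_{v'}$ is winning. Let $J(k)$ be the largest $j$ with $S(j)\le S(0)+b(k)/4$. The function $J$ is nondecreasing and unbounded.

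The policy keeps an anchor $a_p$ and a level $j_p$ for each odd $p$, initially $u_0$ and $J(0)$. Let $q$ be the rank of round $k$, that is, the least rank in $F_k$.

- If $q$ is odd, perform the $(a_q,j_q,\sqsubset_q)$-jump. Otherwise there is no jump.
- Then set $a_p=u_{k+1}$ and $j_p=J(k+1)$ for all odd $p>q$.

The invariant $a_1\preceq a_3\preceq\dots\preceq u_k$ is maintained, so the jumps are well defined. We also have the following property.

$(*)$ After a round $k$ of rank $q$, and until the next round of odd rank at most $q$, all jumps have anchors extending $u_{k+1}$ and levels at least $J(k+1)$.

Indeed, after round $k$ the current node and all $a_p$ with $p>q$ extend $u_{k+1}$. Passing to a child, jumping with one of these anchors, and resetting anchors all preserve this. The levels never decrease.

*Claim.* In an interval of rounds that starts with round $k_1$ and has only ranks at least $p$, where $p$ is odd, at most $S(J(k_1))$ rounds have rank $p$.

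In such an interval $a_p$ and $j_p\le J(k_1)$ stay fixed. Let $k<k'$ be consecutive rounds of rank $p$ in it. By $(*)$ and Lemma 4.3(1), the segment $(u_{k+1},u'_{k'+1}]$ has edge set $F_{k+1}\cup\dots\cup F_{k'}$, and hence rank $p$. So $u'_{k'+1}\sqsubset_p u_{k+1}$, and Lemma 4.4 proves the claim.

*Profiles.* Let $q$ be the least rank of infinitely many rounds. By the claim, $q$ is even. By $(*)$, for every sufficiently late round $k$ of rank $q$, the index $k+1$ is a cut and all later jumps have level at least $J(k+1)$. So Lemma 4.3(2) applies.

*No alarm.* Choose $i_0$ with $b(i_0)\ge2(N_0+2S(0)+4)$, and consider a $p$-streak of an outcome of $\sigma'$. Its part within the warm-up has at most $n$ occurrences of edges of rank $p$. Otherwise two of them would leave the same vertex, giving a cycle of odd rank $p$ consistent with $\sigma_0$. So if the streak has an $(n+1)$-st epoch $i$ of rank $p$, then $i\ge i_0$.

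Round $i$ begins after step $2^i$, hence after the streak begins. The rounds wholly contained in the streak, if any, therefore form an interval whose first index is at most $i$. By the claim, at most $S(J(i))$ of them have rank $p$. At most two other rounds meet the streak, and every round meets at most two epochs. Counting also the warm-up and the following $N_0$ steps, the number of epochs of rank $p$ in the streak is at most
$$n+N_0+2\big(S(J(i))+2\big)\le n+(N_0+2S(0)+4)+b(i)/2\le n+b(i).$$
No alarm is raised, which completes (A2).

*Running time.* In each step the RC updates the vertex, the step counter and the rank of the epoch. It stores a count and a limit only for those $p$ whose current streak contains an epoch of rank $p$. After epoch $i$ this list has at most $i+1$ entries, and its update is spread over the next epoch. A restart discards the list. ∎

### 6.2 Linear deadlines do not suffice

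Consider a Büchi specification, that is, one with ranks $0$ and $1$, and a run without deviations. Suppose rank $0$ occurs at step $t$, and put $i=\lfloor\log t\rfloor+n+1$. Unless rank $0$ occurs again, the alarm is raised at the end of epoch $i+b(i)$ and takes effect one epoch later. The positional strategy then produces rank $0$ within $n$ steps. So rank $0$ recurs by step
$$2^{\,n+3+b(i)}\,t+n.$$
By choosing $b$, the factor multiplying $t$ can be made to grow as slowly as we like. It cannot be made bounded.

**Proposition 6.2.** There is a Büchi specification on a two-vertex arena with the following property. Suppose that for some $C$, on all runs without deviations from a given RC, rank $0$ at step $t$ is followed by rank $0$ again by step $Ct$. Then the RC is not lossless. In particular, no sound finite-state RC for this specification is lossless.

*Proof.* The controller's vertex has a loop $a$ of rank $1$, and the environment's vertex has a loop $c$ of rank $0$. The two are joined in both directions by edges of rank $0$. On its $k$-th visit, let $\sigma$ take $a$ until the frequency of $a$ is at least $1-1/k$, and then leave. This strategy is winning. Each outcome $\pi$ satisfies $\mathrm{inf}(\pi)=\{c\}$ or $\mathbf 1_a\in\mathrm{acc}(\pi)$.

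Let $\sigma'$ never deviate. Let the environment, on each visit, take $c$ until the frequency of $c$ is at least $1/2$, and then return. The outcome $\pi'$ visits both vertices infinitely often, so $\mathrm{inf}(\pi')\ne\{c\}$. After a return at step $t$, the controller leaves by step $Ct$. The frequency of $a$ therefore stays at most $1-(t-1)/(2Ct)$ until the next return. Hence $\mathbf 1_a\notin\mathrm{acc}(\pi')$, and $\pi'$ has a new profile.

A sound finite-state RC allows only boundedly many consecutive $a$'s, since a repeated state would let it allow $a^\omega$. ∎

### 6.3 RCs for the common value functions

For a value function $\mu$, the *guaranteed value* of a history is the largest $\nu$ such that the controller can ensure $\mu\ge\nu$ after it. Without an environment, this is the any-extension value of [12].

**Corollary 6.3.** On any arena, let $\mu$ be Sup, Inf, LimSup, LimInf or lower LimAvg of rational edge weights, or the Boolean value function of a deterministic parity automaton reading the edges. There is a consultant with constant running time such that, after every fresh history with guaranteed value $\nu$:

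1. every continuation without deviations has value at least $\nu$;
2. for every strategy $\sigma$ that ensures $\nu$, some strategy that never deviates has only profiles of outcomes of $\sigma$.

Its construction requires solving polynomially many parity or mean-payoff games of polynomial size.

*Proof.* For LimAvg, the condition $\mu\ge\nu$ is covered by Theorem 5.2. For LimSup and LimInf it is a parity specification. For Sup and Inf it becomes one after adding a bit that records whether a weight at least $\nu$, respectively below $\nu$, has occurred. For an automaton it becomes one in the product with the arena. These cases are covered by Theorem 6.1. A profile in a product determines the profile in the arena, by projecting edges and frequency vectors.

The guaranteed value depends only on the current vertex, together with the automaton state or the extreme weight seen so far. It takes polynomially many values. Prepare an RC for each of them, and after every deviation select the right one by table lookup. ∎

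Without an environment these games are solved in polynomial time by standard graph algorithms. Polynomial bounds for the two-player games are given in the recent preprint [7].

## 7 Conclusions

We have introduced lossless runtime consultants, which keep the guarantee of a strong RC as far as the long-run behavior of a run is concerned. On finite arenas they exist for all profile-closed specifications. For ω-regular properties and the common limit operators they can be built from a positional winning strategy and counters updated once per epoch, and they run in constant time.

The guarantee is asymptotic. It says nothing about preferences over finite prefixes, and an alarm may come only after exponentially many steps in the size of the arena. We have not treated the cyclic ($\circlearrowright$) consultants of [12]. For conjunctions of parity and limit-average conditions, Theorem 4.6 gives existence, but we leave open whether constant running time is possible.

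## A Omitted proofs

### A.1 Proof of Lemma 4.1

**Finite-horizon games.** Let $Q_0=V\times2^E$. A state records the current vertex and the edges used so far, and $qe$ denotes the successor of $q$ along $e$. Write $\mathrm{opt}_e$ for the maximum over outgoing edges at controller states, and for the minimum at environment states. For $f:Q_0\times\mathbb R^E\to\mathbb R$ put
$$(T_Nf)(q,x)=\mathrm{opt}_e\,f(qe,x+\mathbf 1_e/N),\qquad (Tf)(q,x)=\mathrm{opt}_e\,f(qe,x).$$
Both operators are nonexpansive in the supremum norm and preserve being 1-Lipschitz in $x$.

For fixed $x$, the operator $T$ acts on the sets $\{q:f(q,x)\ge s\}$ as the controllable-predecessor map. This is a self-map of a finite set, so one of its powers is idempotent. Hence $T^{2L}=T^L$ for some $L\ge1$ depending only on the arena.

Let $f$ be 1-Lipschitz in $x$. Since $r$ steps move $x$ by $r/N$, we have $\|T_N^rf-T^rf\|_\infty\le r/N$. Using this for $r=L$ and $r=2L$, and then nonexpansiveness, we obtain
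$$\|T_N^{r+L}f-T_N^rf\|_\infty\le3L/N\qquad(r\ge L). \tag{3}$$

Let $N,N'$ be multiples of $L$, and put $m=L|Q_0|$ and $\theta=m/\min(N,N')$. Define $\varepsilon$ by $\theta=\varepsilon^{m+3}/(8\cdot1000^m)$. We show that if $\varepsilon\le1$, then for every $q_0\in Q_0$,
$$T_N^Nf(q_0,0)-T_{N'}^{N'}f(q_0,0)\le(4|E|+8)\,\varepsilon. \tag{4}$$

This implies the lemma with $c_0=1/(m+3)$. Let $N_0$ be a multiple of $L$ so large that the right side of (4) is below $1$ for $N,N'\ge N_0$. Take $q_0=(v,\emptyset)$. Let $O_q$ be the set of frequency vectors of the $\sigma$-histories of length $N$ that lead to $q$. Put $f(q,x)=-\min(1,\mathrm{dist}(x,O_q))$, where the distance to the empty set is infinite. Then $T_N^Nf(q_0,0)=0$, and by (4) an optimal strategy of the $N'$-step game is the required $\sigma'$.

**Positions.** Let $Q=Q_0\times\mathbb Z_L$, so that $|Q|=m$. The new component, the *phase*, increases by one along every edge and is ignored by $f$. Call $(q,x)$ an *$N$-position* if $Nx\in\mathbb N^E$, $N\|x\|$ is congruent to the phase of $q$ modulo $L$, and $r=N(1-\|x\|)\ge L$. Put $U(q,x)=T_N^rf(q,x)$.

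By (3), $U(q,\cdot)$ is 4-Lipschitz. Extend it to a 4-Lipschitz function on $\mathbb R^E$. Define $U'$ in the same way from $N'$. Write $|\cdot|$ for the Euclidean norm, and let
$$\Phi(q,x,x')=U(q,x)-U'(q,x')-|x-x'|^2/\varepsilon+\varepsilon(\|x\|+\|x'\|).$$
Let $(q^*,x,x')$ maximize $\Phi$ over the finitely many triples that form an $N$-position and an $N'$-position with a common state. The left side of (4) is one of these values, so it suffices to bound the maximum.

**A maximum near the horizon.** Suppose $1-\|x\|\le\varepsilon$ or $1-\|x'\|\le\varepsilon$. The remaining step numbers of the two positions are congruent to the same $r_0\in[L..2L-1]$. By (3), $U(q^*,x)$ is within $3(1-\|x\|)$ of $T^{r_0}f(q^*,x)$, and likewise for $U'$ and $x'$. With $z=\|x-x'\|$, we get
$$U(q^*,x)-U'(q^*,x')\le z+3\varepsilon+3(\varepsilon+z).$$
Since $|x-x'|^2\ge z^2/|E|$, the maximum is at most $4z-z^2/(|E|\varepsilon)+8\varepsilon\le(4|E|+8)\varepsilon$.

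It remains to derive a contradiction when $1-\|x\|>\varepsilon$ and $1-\|x'\|>\varepsilon$.

**Inequalities at the maximum.** Put
$$A(q)=U(q,x)-U(q^*,x),\quad B(q)=U'(q,x')-U'(q^*,x'),\quad \lambda=\frac{2(x-x')}{\varepsilon},\quad\gamma=\frac{20\theta}{\varepsilon}.$$
For any $q$ we can *round* $x$ to the phase of $q$ by adding fewer than $L$ copies of some $\mathbf 1_e/N$. This moves $x$ by at most $\theta$ and does not decrease its norm. As $\varepsilon\ge4\theta$, it gives an $N$-position with more than $L$ remaining steps. The same holds for $x'$ and $N'$.

The recursions defining $U$ and $U'$ at the rounded points, together with the Lipschitz bounds, give
$$|A(q)-\mathrm{opt}_eA(qe)|\le8\theta\le\gamma,\qquad|B(q)-\mathrm{opt}_eB(qe)|\le\gamma. \tag{5}$$
Rounding one or both vector arguments lowers $\Phi$ by at most $8\theta+12\theta/\varepsilon\le\gamma$. Rounding both and using maximality gives
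$$A(q)\le B(q)+\gamma. \tag{6}$$
Rounding only $x'$ gives, for every $N$-position $(q,y)$,
$$U(q,y)-U(q^*,x)\le B(q)+\lambda\cdot(y-x)+|y-x|^2/\varepsilon-\varepsilon(\|y\|-\|x\|)+\gamma. \tag{7}$$
Rounding only $x$ gives, for every $N'$-position $(q,y')$,
$$U'(q,y')-U'(q^*,x')\ge A(q)+\lambda\cdot(y'-x')-|y'-x'|^2/\varepsilon+\varepsilon(\|y'\|-\|x'\|)-\gamma. \tag{8}$$

**A common subgraph.** Put $K=1000/\varepsilon$. At most $m-1$ of the numbers $\max(|A(q)|,|B(q)|)$ are nonzero. So for some $\delta=\gamma K^i$ with $0\le i<m$, none of them lies in $(\delta,K\delta]$. Let $Z$ be the set of states where this number is at most $\delta$. Then $q^*\in Z$.

Let $q\in Z$ be a controller state. By (5), its successors have $A,B\le2\delta$. A successor outside $Z$ thus has $A<-K\delta$ or $B<-K\delta$, and by (6) it has $A<-(K-1)\delta$. The successor that maximizes $A$ has $A\ge-2\delta$, so it lies in $Z$.

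Symmetrically, if $q\in Z$ is an environment state, every successor outside $Z$ has $B>(K-1)\delta$, and some successor lies in $Z$.

So $Z$ induces an arena. Give a move along $e$ the weight $\lambda_e\in[-2/\varepsilon,2/\varepsilon]$, and let $H$ be the mean-payoff value of $q^*$ in this arena. Every path decomposes into cycles and fewer than $m$ further edges. Hence, under the environment's optimal positional strategy, a path of length $r$ from $q^*$ within $Z$ has weight at most $rH+4m/\varepsilon$. Under the controller's, it has weight at least $rH-4m/\varepsilon$.

**The contradiction.** Put $\eta=K\delta/10=100\delta/\varepsilon$. The choice of $\varepsilon$ gives $2/\min(N,N')\le\eta\le\gamma K^m/10=\varepsilon^2/4$.

Play $\lfloor\eta N\rfloor$ steps from the $N$-position $(q^*,x)$, and put $s=\lfloor\eta N\rfloor/N\in[\eta/2,\eta]$. More than $L$ steps remain throughout. The controller chooses edges that maximize $U$, and the environment uses its positional strategy on $Z$. Then $U$ never decreases, so every visited state has $A\ge-4\eta>-(K-1)\delta$. Hence the controller never leaves $Z$. Apply (7) at the final position, using $4m/(\varepsilon N)\le\gamma\le\delta$:
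$$0\le\delta+(sH+\gamma)+s^2/\varepsilon-\varepsilon s+\gamma\le3\delta+sH-\tfrac34\varepsilon s.$$
Since $3\delta=0.03\,\varepsilon\eta\le0.06\,\varepsilon s$, this gives $H>0$.

Now play $\lfloor\eta N'\rfloor$ steps from the $N'$-position $(q^*,x')$, and put $s'=\lfloor\eta N'\rfloor/N'\in[\eta/2,\eta]$. The environment chooses edges that minimize $U'$, and the controller uses its positional strategy on $Z$. Then $U'$ never increases, so every visited state has $B\le4\eta<(K-1)\delta$. Hence the environment never leaves $Z$. By (8),
$$0\ge-3\delta+s'H+\tfrac34\varepsilon s',$$
which gives $H<0$. This contradiction proves (4). ∎
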